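# Finding Local Minima with One, Two or Three Gradients per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Xu and Gu (2018b) find an $(\epsilon,\epsilon_H)$-second-order stationary point of a stochastic objective with smooth samples. The pure curvature term in their gradient complexity is $\epsilon_H^{-5}$, or $\epsilon_H^{-4}$ under third-order smoothness. Their algorithm evaluates each sample at no more than two points. We show that this number determines how far their bounds can be improved.

Under their assumptions, the optimal gradient complexity is $\widetilde\Theta(\epsilon^{-7/2}+\epsilon_H^{-7})$ with one evaluation per sample and $\widetilde\Theta(\epsilon^{-3}+\epsilon_H^{-5})$ with two. The lower bounds hold for all randomized algorithms, already in dimension $O(\log^2(1/(\epsilon\epsilon_H)))$. Three evaluations give $\widetilde O((\epsilon^{-2}+d\epsilon_H^{-2})(\epsilon^{-1}+\epsilon_H^{-1}))$ in dimension $d$, and further evaluations do not help when $d$ is polylogarithmic. Third-order smoothness changes the curvature exponents from $7,5,3$ to $5,4,3$.

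## 1 Introduction

This paper concerns the stochastic nonconvex problem

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\xi[f(x;\xi)],\tag{1.1}$$

where every sample function $f(\cdot;\xi)$ has a Lipschitz gradient and a Lipschitz Hessian. The goal is an $(\epsilon,\epsilon_H)$-second-order stationary point, that is, a point with

$$\|\nabla F(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H.\tag{1.2}$$

Zhou et al. (2018b) combined stochastic nested variance reduction (SNVRG) with the curvature search Neon2. They reached (1.2) with $\widetilde O(\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-3}+\epsilon_H^{-5})$ stochastic gradients. If $F$ is also third-order smooth, their bound becomes $\widetilde O(\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-2}+\epsilon_H^{-4})$.

Both parts of their algorithm work with differences $\nabla f(x;\xi)-\nabla f(x';\xi)$ of a fresh sample, which is then discarded. Such a difference exploits the Lipschitz gradient of the sample. Exploiting its Lipschitz Hessian calls for a second difference, and hence a third evaluation. We therefore study the complexity as a function of the number $k$ of evaluations allowed per sample. Our contributions are as follows.

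- **Two evaluations.** The terms $\epsilon^{-3}$, $\epsilon_H^{-5}$ and $\epsilon_H^{-4}$ of Zhou et al. (2018b) are optimal, even in polylogarithmic dimension. The mixed terms can be deleted.
- **Three evaluations.** Both curvature terms can be beaten by a polynomial factor. For $\epsilon=\epsilon_H$ the cost falls to $\widetilde O(d\epsilon_H^{-3})$. In polylogarithmic dimension this is optimal even with unlimited reuse, and third-order smoothness no longer helps.
- **One evaluation.** The complexity is $\widetilde\Theta(\epsilon^{-7/2}+\epsilon_H^{-7})$, or $\widetilde\Theta(\epsilon^{-10/3}+\epsilon_H^{-5})$ under third-order smoothness. In particular, smooth samples alone do not allow one to beat the $\epsilon^{-7/2}$ rate of SGD.

All the lower bounds come from one construction, which places $T$ sequential search problems in $O(\log^2T)$ dimensions.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithm and the hard instances. Sections 5 and 6 state the results without and with third-order smoothness, and Section 7 concludes. The proofs are in the appendices.

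**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(d/(\epsilon\epsilon_H))$. In the lower bounds the hidden factors do not involve $d$. We write $\mathrm{poly}(L)$ for a quantity of the form $CL^C$.

## 2 Related Work

We begin with upper bounds. Nested reference points are due to Zhou et al. (2018a), and Neon2 to Allen-Zhu and Li (2017). Yu et al. (2017) introduced the longer curvature step under third-order smoothness. Fang et al. (2018) obtained $\widetilde O(\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-2}+\epsilon_H^{-5})$ with two evaluations. With one evaluation and bounded noise, Fang et al. (2019) proved that SGD needs $\widetilde O(\epsilon^{-7/2})$ gradients when $\epsilon_H\asymp\sqrt\epsilon$, and noted that their method gives $\widetilde O(\epsilon^{-7/2}+\epsilon_H^{-7})$ in general. They conjectured that variance reduction is necessary to beat $\epsilon^{-7/2}$. For first-order stationarity, Cutkosky and Mehta (2020) and He (2024) reached $\epsilon^{-7/2}$ and $\epsilon^{-10/3}$ by extrapolation, an idea that we reuse.

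On the lower-bound side, Arjevani et al. (2019) proved the $\epsilon^{-3}$ bound under mean-squared smoothness, and left the complexity with one query per sample unresolved. Arjevani et al. (2020) proved an $\epsilon^{-7/2}$ bound for stochastic gradients and an $\epsilon^{-3}+\epsilon_H^{-5}$ bound for stochastic Hessians. Their noise need not come from smooth sample functions, so these bounds do not apply to (1.1). Their instances also have polynomial dimension.

The closest work is Chen et al. (2026), who give matching bounds of order $\epsilon^{-3}+\epsilon_H^{-3}$ when samples can be reused and each query returns a complete Hessian. Those rates, including the absence of a mixed term, are thus known for a stronger oracle. Simulating one such query by finite differences takes $d+1$ evaluations of a sample. We show that three evaluations suffice and that two do not. The finite-sum problem is treated by Zhou (2026).

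Our instances use the zero-chain principle of Carmon et al. (2017). Earlier low-dimensional lower bounds for first-order stationarity include Vavasis (1993) and Bubeck and Mikulincer (2020).

Table 1: Gradient complexity for (1.2), with logarithmic factors omitted.

| $k$ | Result | Lipschitz Hessian | Also third-order smooth |
|---|---|---|---|
| 2 | Zhou et al. (2018b), upper bound | $\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-3}+\epsilon_H^{-5}$ | $\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-2}+\epsilon_H^{-4}$ |
| 1 | This paper, tight | $\epsilon^{-7/2}+\epsilon_H^{-7}$ | $\epsilon^{-10/3}+\epsilon_H^{-5}$ |
| 2 | This paper, tight | $\epsilon^{-3}+\epsilon_H^{-5}$ | $\epsilon^{-3}+\epsilon_H^{-4}$ |
| $\ge3$ | This paper, tight for polylogarithmic $d$ | $\epsilon^{-3}+\epsilon_H^{-3}$ | $\epsilon^{-3}+\epsilon_H^{-3}$ |

## 3 Preliminaries

We use the assumptions of Theorems 5.7 and 6.4 of Zhou et al. (2018b), with all problem constants set to one. Other fixed values affect only constant factors.

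**Definition 3.1** (Problem classes). An instance of (1.1) has *order* $p=2$ if:

- the gradient and Hessian of every $f(\cdot;\xi)$ are 1-Lipschitz;
- $\mathbb E\exp(\|\nabla f(x;\xi)-\nabla F(x)\|^2)\le e$ for all $x$;
- $F(0)-\inf F\le1$.

It has *order* $p=3$ if, in addition, $\nabla^3F$ is 1-Lipschitz in Frobenius norm.

**Definition 3.2** ($k$-evaluation algorithm). Let $\xi_1,\xi_2,\dots$ be independent hidden samples. At step $t$ a randomized algorithm chooses $(x_t,i_t)$ from its past observations and receives $\nabla f(x_t;\xi_{i_t})$. It is a *$k$-evaluation algorithm*, for $1\le k\le\infty$, if no index is chosen more than $k$ times.

The evaluations of one sample may be adaptive and arbitrarily far apart in time.

**Definition 3.3** (Gradient complexity). $\mathcal C_{k,p}$ is the least $Q$ such that some $k$-evaluation algorithm with at most $Q$ queries satisfies (1.2) with probability at least $1/4$ on every instance of order $p$ in $\mathbb R^d$.

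## 4 The Proposed Algorithm and Hard Instances

### 4.1 Nested reference points with $k\le3$ evaluations

Set $\rho_0=(\epsilon/48)^{1/p}$ if $k=1$ and $\rho_0=1$ otherwise, and let $\rho_l=2^{-l}\rho_0$. Let $m$ be the first index with $\rho_m\le\epsilon/16$. When $k=3$, also let $m'$ be the first index with $\rho_{m'}\le\epsilon_H/16$. Define

$$\gamma=1/\lceil C\epsilon_H^{-1}\log(d/\epsilon_H)\rceil,\qquad\eta=\gamma^{1/(p-1)}.$$

A *curvature search* at $x$ is correct in either of two cases: it returns a unit vector $v$ with $v^\top\nabla^2F(x)v\le-\gamma/2$, or it returns $\perp$ and $\nabla^2F(x)\succeq-\epsilon_HI$.

The algorithm keeps a reference point $c_l$ within distance $\rho_l$ of the iterate. It stores an estimate $g_0$ of $\nabla F(c_0)$ and estimates $g_l$ of $\nabla F(c_l)-\nabla F(c_{l-1})$ for $1\le l\le m$. When $k=3$ it also stores analogous Hessian estimates for $l\le m'$. The estimators and searches are specified in Appendices B.1 and B.2.

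**Algorithm 1.** Start from $x=0$ and $c_l=0$. Repeat at most $U=\lceil200(\epsilon^{-2}+\gamma^{-3})\rceil$ times:

1. For each $l$ with $\|x-c_l\|>\rho_l$, set $c_l\leftarrow x$.
2. Recompute the level-$l$ estimates from fresh samples if $c_l$ or $c_{l-1}$ has moved. On the first pass, compute all levels.
3. Let $g=\sum_{l\le m}g_l$. If $\|g\|\ge3\epsilon/4$, set $x\leftarrow x-\epsilon g/(2\|g\|)$.
4. Otherwise run a curvature search. If it returns $\perp$, output $x$. If it returns $v$, set $x\leftarrow x+\zeta\eta v$ with a fresh uniform sign $\zeta$.

The curvature steps form a martingale, so they seldom move the coarse reference points. This removes the mixed term.

### 4.2 The hard instances

**A potential on a tree.** Take a complete binary tree of height $L$ with $T=2^L$ leaves. A node $\nu$ has height $h(\nu)$, a variable $z_\nu\in[0,1]$ and, unless it is a leaf, children $\nu0$ and $\nu1$. Fix smooth nondecreasing functions $\chi,\tau:\mathbb R\to[0,1]$ such that

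- $\chi=0$ on $(-\infty,0.72]$ and $\chi=1$ on $[0.75,\infty)$;
- $\tau=0$ on $(-\infty,0.7]$ and $\tau'\ge1$ on $[0.72,0.75]$.

Let $E_h=(2h+1)2^h$. Put $\Phi_\nu=-z_\nu$ at a leaf. At a node of height $h\ge1$, put

$$\Phi_\nu=(1-\chi(z_{\nu0}))\Phi_{\nu0}+\chi(z_{\nu0})\big(\Phi_{\nu1}-E_{h-1}-2^h\chi(z_{\nu1})z_\nu\big)-2^h\tau(z_{\nu0}).\tag{4.1}$$

Write $\Phi=\Phi_{\rm root}$. Descent on $\Phi_\nu$ completes the left subtree, switches it off, completes the right subtree, and then raises $z_\nu$. Because the left subtree is switched off, the two subtrees can share coordinates.

**Coordinates.** Let $D=C_0L$ for a large integer constant $C_0$. Split $x\in\mathbb R^{d_0}$, where $d_0=2(L+1)D$, into blocks $x^{h,b}\in\mathbb R^D$ with $0\le h\le L$ and $b\in\{0,1\}$. A node of height $h$ *reads* $y_\nu=x^{h,b}/r_h$, where $b=0$ for a left child and $b=1$ otherwise. The scales $r_h$ are either

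$$\text{unit: }r_h=1,\qquad\text{or}\qquad\text{fine: }r_h=2^{-\lfloor(L-h)/(p+1)\rfloor}.$$

In both cases

$$2^{h-L}\le r_h^{p+1},\qquad r_h\le r_{h+1}\le2r_h,\qquad r_h\le2^{1+h/3}r_0.\tag{4.2}$$

Each node has an independent uniform secret $\theta_\nu\in\{\pm1\}^D$, and we substitute $z_\nu(x)=Z(\theta_\nu,y_\nu)$. For an amplitude $\alpha=1/\mathrm{poly}(L)$, the objective is

$$F(x)=\frac\alpha T\big(\Phi(z(x))+V(x)\big).$$

There are two choices of $(Z,V)$.

- *Curvature instance:* $Z(\theta,y)=\frac1D\sum_{a=1}^D(2-\theta_a\cos y_a)^{-1}$ and $V=0$.
- *Gradient instance:* $Z(\theta,y)=\frac12+\frac{\langle\theta,y\rangle}{2\sqrt{D(1+\|y\|^2)}}$ and $V(x)=\frac1{10}\sum_{h,b}2^h\sqrt{1+\|x^{h,b}/r_h\|^2}$.

Note that $(2-\theta_a\cos y_a)^{-1}=(2+\theta_a\cos y_a)/(4-\cos^2y_a)$. Hence in both cases $Z=\psi_0(y)+\langle\theta,\psi(y)\rangle$ with $\psi_0\le2/3$ and $\|\psi\|\le1/(2\sqrt D)$. By Hoeffding's inequality, for every fixed $y$,

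$$\mathbb P_\theta\big(Z(\theta,y)\ge0.7\big)\le e^{-D/450}.\tag{4.3}$$

**Samples.** Define weights by $w_{\rm root}=1$, $w_{\nu0}=w_\nu(1-\chi(z_{\nu0}))$ and $w_{\nu1}=w_\nu\chi(z_{\nu0})$. Let

$$f(x;\xi)=F(x)+\alpha\sum_s\xi^{(s)}\varphi_s(x),$$

where the $\xi^{(s)}$ are independent standard Gaussians clipped to $[-L,L]$. Table 2 lists the features $\varphi_s$. There $e(x)=(\cos x_a,\sin x_a)_{a\le d_0}\in\mathbb R^{2d_0}$.

Table 2: The hard families.

| $k$ | Scales | Instance | Features |
|---|---|---|---|
| $1$ | fine | either | the coordinates of $x$ |
| $2$ | fine | curvature | the monomials of degree 1 and 2 in $e(x)$ |
| $\infty$ | unit | either | $w_\nu\psi_a(y_\nu)$ for leaves $\nu$ and $1\le a\le D$ |

## 5 Main Theory for Finding Local Minima

**Theorem 5.1.** Let $\epsilon,\epsilon_H\in(0,c)$ and $d\ge C\log^2(1/(\epsilon\epsilon_H))$. Then

$$\mathcal C_{1,2}=\widetilde\Theta(\epsilon^{-7/2}+\epsilon_H^{-7}),\qquad\mathcal C_{2,2}=\widetilde\Theta(\epsilon^{-3}+\epsilon_H^{-5}).$$

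For $3\le k\le\infty$,

$$\widetilde\Omega(\epsilon^{-3}+\epsilon_H^{-3})\le\mathcal C_{k,2}\le\widetilde O\big((\epsilon^{-2}+d\epsilon_H^{-2})(\epsilon^{-1}+\epsilon_H^{-1})\big).\tag{5.1}$$

Algorithm 1 attains the upper bounds.

**Remark 5.2.** When $\epsilon=\epsilon_H$, one evaluation costs $\widetilde\Theta(\epsilon^{-7})$, two cost $\widetilde\Theta(\epsilon^{-5})$, and three cost $\widetilde O(d\epsilon^{-3})$. So Algorithm 1 with $k=3$ beats every two-evaluation algorithm in all dimensions from $C\log^2(1/\epsilon)$ up to $\epsilon^{-2}$ divided by logarithmic factors. In contrast, two evaluations are already optimal when $\epsilon_H\ge\epsilon^{3/5}$.

**Remark 5.3.** The hard instances have smooth samples and almost surely bounded gradient noise. Theorem 5.1 therefore confirms the conjecture of Fang et al. (2019) in the following sense: any gradient method that beats $\epsilon^{-7/2}$ by more than logarithmic factors must evaluate some sample twice.

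## 6 Main Theory with Third-order Smoothness

**Theorem 6.1.** Under the conditions of Theorem 5.1,

$$\mathcal C_{1,3}=\widetilde\Theta(\epsilon^{-10/3}+\epsilon_H^{-5}),\qquad\mathcal C_{2,3}=\widetilde\Theta(\epsilon^{-3}+\epsilon_H^{-4}),$$

and (5.1) holds for $\mathcal C_{k,3}$ when $3\le k\le\infty$.

**Remark 6.2.** In polylogarithmic dimension, the curvature terms in both theorems equal

$$\epsilon_H^{-3}\,\eta^{-2\max\{3-k,\,0\}}$$

up to logarithmic factors, where $\eta$ is the length of a curvature step. Each evaluation short of three costs a factor $\eta^{-2}$. Third-order smoothness lengthens the step and so reduces this penalty, which disappears at $k=3$.

## 7 Conclusions

We determined the gradient complexity of finding local minima with one or two evaluations per sample, in all dimensions above a squared logarithm. In polylogarithmic dimension we determined it for every number of evaluations.

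Two limitations remain. We have not shown that the factor $d$ in (5.1) is optimal. Also, as in Zhou et al. (2018b), the oracle returns only gradients, and our proof for $k=2$ does not extend to an oracle that also returns sample values.

## A Proof of the Main Theory

We prove Theorems 5.1 and 6.1 together.

### A.1 Upper bounds

Let $\pi_0=\widetilde\Theta(1/U)$ be small enough that a union bound over all estimates and searches in a run gives at most $1/10$.

**Lemma A.1.** For $k\in\{1,2,3\}$, each $g_l$ can be computed with $\widetilde O(\rho_l^2/(\rho_0\epsilon)^2)$ queries and failure probability $\pi_0$. If no current estimate has failed, then $\|g-\nabla F(x)\|\le\epsilon/4$.

**Lemma A.2.** A curvature search with failure probability $\pi_0$ costs $\widetilde O(\epsilon_H^{-2}\eta^{-2})$ queries if $k=1$, and $\widetilde O(\epsilon_H^{-2})$ if $k=2$. If $k=3$, each level-$l$ Hessian estimate costs $\widetilde O(d\rho_l^2/\epsilon_H^2)$ queries and fails with probability at most $\pi_0$. When none has failed, these estimates give a correct search without further queries.

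*Proof of the upper bounds.* For the analysis, stop the run at the first failure, before the corresponding step is taken.

A gradient step has $\langle\nabla F(x),g/\|g\|\rangle\ge\epsilon/2$, so it decreases $F$ by at least $\epsilon^2/8$. In a curvature step, the odd Taylor terms vanish in expectation. The expected change is at most $-\gamma\eta^2/4+\eta^{p+1}/(p+1)!\le-\gamma\eta^2/12$. The numbers $N_g$ and $N_c$ of the two kinds of step therefore satisfy

$$\mathbb EN_g\le8\epsilon^{-2},\qquad\mathbb EN_c\le12/(\gamma\eta^2)\le12\gamma^{-3}.\tag{A.1}$$

So the iteration limit is exhausted with probability at most $0.06$. An output produced before any failure satisfies (1.2).

Let $M_l$ be the number of moves of $c_l$, and cut the run at these moves. In each piece that ends with a move, either the gradient steps have total length above $\rho_l/2$, or the sum of the curvature steps has norm above $\rho_l/2$. The cuts are bounded stopping times. By orthogonality of martingale increments, the squared norms of these sums have expected total $\eta^2\mathbb EN_c$. Hence

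$$\mathbb EM_l\le\frac8{\epsilon\rho_l}+\frac{48}{\gamma\rho_l^2}.\tag{A.2}$$

Level $l$ is computed at most $1+M_l+M_{l-1}$ times, where $M_{-1}=0$. By Lemma A.1, the gradient estimates have expected cost

$$\widetilde O\Big(\epsilon^{-2}\Big(\frac1{\epsilon\rho_0}+\frac1{\epsilon_H\rho_0^2}\Big)\Big).$$

For $k\ge2$ this is $\widetilde O(\epsilon^{-3}+\epsilon^{-2}\epsilon_H^{-1})$, and $\epsilon^{-2}\epsilon_H^{-1}\le\epsilon^{-3}+\epsilon_H^{-3}$. For $k=1$ it is $\widetilde O(\epsilon^{-3-1/p}+\epsilon^{-2-2/p}\epsilon_H^{-1})$, and Young's inequality bounds the second term by $\epsilon^{-3-1/p}+\epsilon_H^{-(3p+1)/(p-1)}$.

By Lemma A.2 and (A.1), the searches cost $\widetilde O(\epsilon_H^{-3}\eta^{-4})$ in expectation for $k=1$, and $\widetilde O(\epsilon_H^{-3}\eta^{-2})$ for $k=2$. For $k=3$, (A.2) bounds the expected cost of the Hessian estimates by $\widetilde O(d\epsilon_H^{-2}(\epsilon^{-1}+\epsilon_H^{-1}))$.

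Abort the algorithm at ten times the bound on its expected cost. It then succeeds with probability at least $1-0.1-0.06-0.1>1/4$. ∎

### A.2 Lower bounds

The following lemmas hold for the families in Table 2, for all sufficiently large $L$.

**Lemma A.3.** For a suitable $\alpha=1/\mathrm{poly}(L)$, every choice of secrets gives an instance of order $p$.

**Lemma A.4.** Suppose $z_{\rm root}(x)\le3/4$. In the curvature instance and the gradient instance respectively,

$$\lambda_{\min}(\nabla^2F(x))\le-\frac1{\mathrm{poly}(L)\,Tr_0^2},\qquad\|\nabla F(x)\|\ge\frac1{\mathrm{poly}(L)\,Tr_0}.$$

**Lemma A.5.** A $k$-evaluation algorithm with at most $T^3r_0^{2k}/\mathrm{poly}(L)$ queries outputs a point with $z_{\rm root}>3/4$ with probability at most $1/20$. The probability includes the secrets, and $r_0^{2k}=1$ for $k=\infty$.

*Proof of the lower bounds.* In each family, take the largest $L$ for which Lemma A.4 contradicts (1.2). Then $L=O(\log(1/(\epsilon\epsilon_H)))$, so $d_0\le d$. Let the functions be constant in the remaining coordinates.

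With unit scales, $T=\widetilde\Theta(1/\epsilon_H)$ for the curvature instance and $T=\widetilde\Theta(1/\epsilon)$ for the gradient instance. Lemma A.5 gives $\widetilde\Omega(\epsilon_H^{-3})$ and $\widetilde\Omega(\epsilon^{-3})$ for $k=\infty$, and hence for all $k$.

With fine scales, $r_0=\Theta(T^{-1/(p+1)})$. The curvature instance has $T=\widetilde\Theta(\epsilon_H^{-(p+1)/(p-1)})$, which gives $\widetilde\Omega(\epsilon_H^{-(3p+3-2k)/(p-1)})$ for $k=1,2$. The gradient instance has $T=\widetilde\Theta(\epsilon^{-(p+1)/p})$, which gives $\widetilde\Omega(\epsilon^{-3-1/p})$ for $k=1$. The maximum of two lower bounds is at least half their sum, and the theorems follow. ∎

## B Proof of Supporting Lemmas

We use the following inequality of Juditsky and Nemirovski (2008). Suppose that vector martingale differences satisfy $\mathbb E[\exp(\|X_i\|^2/s_i^2)\mid\text{past}]\le e$ with deterministic $s_i$. Then, with probability at least $1-\pi_0$,

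$$\Big\|\sum_iX_i\Big\|\le C\Big(\log(2/\pi_0)\sum_is_i^2\Big)^{1/2}.\tag{B.1}$$

Three technical lemmas are proved in Appendix C.

**Lemma B.1.** A one-evaluation curvature search with failure probability $\pi_0$ exists and uses $\widetilde O(\gamma^{-2}\eta^{-2})$ queries.

**Lemma B.2.** Let $(a,v)$ be a random pair of vectors, with $\|a\|\le B$ and $v$ uniform on the unit sphere. Suppose that $A=d\,\mathbb E[av^\top]$ is symmetric. For $\delta\le B$, one can estimate $A$ by a symmetric matrix, to spectral error $\delta$ and with failure probability $\pi_0$, from $O(dB^2\delta^{-2}\log^2(2d/\pi_0))$ independent copies.

**Lemma B.3.** We have $-E_{h(\nu)}\le\Phi_\nu\le0$ and $|\partial_\mu^2\Phi|\le CL2^{h(\mu)}$, where $\partial_\mu=\partial/\partial z_\mu$. If $z_{\rm root}\le3/4$, there is a node $\mu$ such that:

1. $z_\mu\le3/4$ and $\partial_\mu\Phi\le-2^{h(\mu)}$;
2. near $z$, the function $\Phi$ depends on no other variable whose node reads the same block as $\mu$.

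### B.1 Proof of Lemma A.1

We average enough independent terms to put each $g_l$ within $\epsilon/(8(m+1))$ of its mean. By (B.1), the stated cost follows if each term has sub-Gaussian noise of size $O(\rho_l/\rho_0)$. Since $\|x-c_m\|\le\epsilon/16$, it then suffices that the total bias be at most $\epsilon/16$.

For $g_0$, use the terms $\nabla f(c_0;\xi)$. For $l\ge1$, let $s=\|c_l-c_{l-1}\|\le3\rho_l$. If $k\ge2$, use $\nabla f(c_l;\xi)-\nabla f(c_{l-1};\xi)$, which is unbiased and has norm at most $s$.

If $k=1$, let $\phi(t)$ be $\nabla F$ along the unit-speed line from $c_{l-1}$ through $c_l$. Let $P$ be its interpolating polynomial at $0,\rho_0,\dots,(p-1)\rho_0$. As $s\le3\rho_0/2$,

$$\|\phi(s)-P(s)\|\le\frac1{p!}\prod_{j<p}|s-j\rho_0|\le s\rho_0^{p-1}.$$

Moreover, $P(s)-P(0)=\sum_{j<p}\lambda_j\phi(j\rho_0)$ with $|\lambda_j|\le Cs/\rho_0$. Replace each $\phi(j\rho_0)$ by the gradient of its own fresh sample. The noise has the required size, and the total bias is at most $\sum_{l\ge1}3\rho_l\rho_0^{p-1}\le3\rho_0^p=\epsilon/16$. ∎

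### B.2 Proof of Lemma A.2

For $k=1$, apply Lemma B.1.

For $k=2$, apply Neon2$^{\rm online}$ (Allen-Zhu and Li, 2017, Theorem 1). With probability at least $1-\pi_0$, it either correctly certifies $\nabla^2F(x)\succeq-\epsilon_HI$ or returns a unit $v$ with $v^\top\nabla^2F(x)v\le-\epsilon_H/2$. It uses $O(\epsilon_H^{-2}\log^2(d/\pi_0))$ queries, all in two-point differences of fresh samples.

For $k=3$, let $H(c,\rho)$ be the average of $\nabla^2F$ over the ball with center $c$ and radius $\rho$. For $v$ uniform on the unit sphere, the divergence theorem gives

$$H(c,\rho)=\frac d\rho\,\mathbb E\big[(\nabla F(c+\rho v)-\nabla F(c))v^\top\big].$$

At level $0$, take $a=\nabla f(c_0+v;\xi)-\nabla f(c_0;\xi)$. For the other levels, define the three-point difference

$$S(u,u';\xi)=\nabla f(u;\xi)+\nabla f(u';\xi)-2\nabla f\big(\tfrac{u+u'}2;\xi\big).$$

The Lipschitz Hessian of the sample gives $\|S\|\le\|u-u'\|^2/4$. Write $c=c_l$, $c'=c_{l-1}$ and $\rho=\rho_l$. With three independent samples, set

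$$a=\frac{S(c+\rho v,c';\xi)-S(c,c'+\rho v;\xi')}\rho-\frac{S(c',c'+2\rho v;\xi'')}{2\rho}.$$

Since $\|c-c'\|\le3\rho$, we have $\|a\|\le9\rho$. The first two differences have the same midpoint, so

$$\mathbb E[a\mid v]=\frac{\nabla F(c+\rho v)-\nabla F(c)}\rho-\frac{\nabla F(c'+2\rho v)-\nabla F(c')}{2\rho}.$$

Thus $d\,\mathbb E[av^\top]=H(c_l,\rho_l)-H(c_{l-1},\rho_{l-1})$, which is symmetric.

Apply Lemma B.2 at each level with $\delta=\epsilon_H/(8(m'+1))$. The sum of the estimates is within $\epsilon_H/8+2\rho_{m'}\le\epsilon_H/4$ of $\nabla^2F(x)$. Return its bottom eigenvector if the corresponding eigenvalue is at most $-3\epsilon_H/4$, and return $\perp$ otherwise. ∎

### B.3 Proof of Lemma A.3

Unrolling (4.1) gives, with $h=h(\nu)$,

$$\Phi=-\sum_{\nu\text{ leaf}}w_\nu z_\nu-\sum_{\nu\text{ internal}}w_\nu\Big[\chi(z_{\nu0})\big(E_{h-1}+2^h\chi(z_{\nu1})z_\nu\big)+2^h\tau(z_{\nu0})\Big].\tag{B.2}$$

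Let $\partial^j$ be any partial derivative in $x$ of order $j\le4$. Then $|\partial^jz_\nu|\le\mathrm{poly}(L)r_{h(\nu)}^{-j}$. We claim that

$$\sum_{h(\nu)=h}|\partial^jw_\nu|\le\mathrm{poly}(L)\,r_h^{-j}.\tag{B.3}$$

Each weight has one factor for every level above $h$. Leibniz's rule distributes the differentiations over these levels in at most $L^j$ ways. Fix one distribution, and sum over paths starting from the lowest level. At each node, the absolute values of the two possible factors sum to $1$ if they are not differentiated. They sum to at most $\mathrm{poly}(L)r_h^{-i}$ if they are differentiated $i$ times. At most four levels are differentiated, which proves (B.3).

By (B.2), (B.3) and (4.2), for $1\le j\le p+1$,

$$|\partial^jF|\le\alpha\,\mathrm{poly}(L)\sum_h2^{h-L}r_h^{-j}\le\alpha\,\mathrm{poly}(L).$$

Also $\sum_s|\partial^j\varphi_s|\le\mathrm{poly}(L)$. This is immediate for $k=1,2$ and follows from (B.3) for $k=\infty$. The noise coefficients are symmetric and bounded by $L$, and $d_0=O(L^2)$. So a small enough $\alpha=1/\mathrm{poly}(L)$ gives all the Lipschitz bounds, even in Frobenius norm, and makes the gradient noise at most $1$. Finally, $F(0)-\inf F\le\alpha(E_L+V(0))/T\le C\alpha L\le1$. ∎

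### B.4 Proof of Lemma A.4

Take $\mu$ from Lemma B.3, and write $h=h(\mu)$, $y=y_\mu$ and $\theta=\theta_\mu$. Near $x$, the block read by $\mu$ affects $\Phi$ only through $z_\mu$.

*Curvature instance.* Since $z_\mu\le3/4$, some coordinate $a$ has $\omega(y_a):=(2-\theta_a\cos y_a)^{-1}\le3/4$. With $s=1-\theta_a\cos y_a\in[1/3,2]$,

$$\omega''=\frac{4s-s^2-1}{(1+s)^3}\ge\frac1{125},\qquad|\omega'|\le1.$$

For large $C_0$, the second derivative of $F$ in this coordinate is

$$\frac\alpha{Tr_h^2}\Big(\partial_\mu\Phi\,\frac{\omega''}D+\partial_\mu^2\Phi\,\frac{(\omega')^2}{D^2}\Big)\le\frac{\alpha2^h}{TDr_h^2}\Big(-\frac1{125}+\frac{CL}D\Big)\le-\frac{\alpha2^h}{250\,TDr_h^2}.$$

By (4.2), $2^h/r_h^2\ge1/(4r_0^2)$.

*Gradient instance.* Put $R=\sqrt{1+\|y\|^2}$, $s=y/R$, $u=\theta/\sqrt D$ and $\beta=\langle u,s\rangle$. The condition $z_\mu\le3/4$ means $\beta\le1/2$. The gradient of $F$ in this block is $\alpha2^hG/(Tr_h)$, where

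$$G=-\lambda(u-\beta s)+s/10\quad\text{for some }\lambda\ge1/(2R).$$

If $\|s\|^2\le1/2$, then $R\le\sqrt2$ and $-\langle G,u\rangle=\lambda(1-\beta^2)-\beta/10\ge0.12$.

Otherwise let $v=s-u/2$, so that $\|v\|\le3/2$. Then

$$\langle u-\beta s,v\rangle=\beta(1-\|s\|^2)-\tfrac12(1-\beta^2)\le0,\qquad\langle s,v\rangle\ge\tfrac14.$$

In both cases $\|G\|\ge1/60$. By (4.2), $2^h/r_h\ge1/(2r_0)$. ∎

### B.5 Proof of Lemma A.5

Let the algorithm make $Q\le T^3$ queries, and treat its output as query $Q+1$. We may assume that it uses only the first $Q$ samples. Removing the clipping then changes its law by at most $T^4\mathrm{poly}(L)e^{-L^2/2}\le0.01$. From now on the coefficients are Gaussian.

**Step 1: the chain.** Number the nodes $1,\dots,2T-1$ in the order left subtree, right subtree, node. In (B.2), the only occurrence of $z_i$ outside $\chi$ and $\tau$ is linear. For $i\ge2$, its coefficient contains the factor $\chi(z_{i-1})$. Indeed, if $i$ is internal, then $i-1$ is its right child. If $i$ is a leaf, then it is the first node in the right subtree of an ancestor whose left child is $i-1$.

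Let $t_j$ be the first time that a query has $z_i\ge0.7$ for some $i\ge j$, with $t_j=\infty$ if there is none. Put $t_0=0$. For a leaf $j$ and an integer $N$ chosen below, define

$$\mathcal E_j=\{t_j\le\min(Q+1,\,t_{j-1}+N)\}.$$

Let a bar denote the replacement of $\chi(z_i)$ and $\tau(z_i)$ by zero for all $i\ge j$, including inside the features. Then $\nabla\bar f=\nabla f$ at every query before $t_j$. The secrets $\theta_j,\theta_{j+1},\dots$ enter $\bar f$ only through the summand $\alpha q$, where

$$q(x)=-T^{-1}\bar w_j(x)\langle\theta_j,\psi(y_j)\rangle.$$

Let $P_1$ and $P_0$ be the experiments with oracles $\nabla\bar f$ and $\nabla(\bar f-\alpha q)$, respectively. The true probability of $\mathcal E_j$ equals $P_1(\mathcal E_j)$. Under $P_0$ the queries are independent of $\theta_j,\theta_{j+1},\dots$. So for large $C_0$, (4.3) gives

$$P_0(\mathcal E_j)\le2T(Q+1)e^{-D/450}\le0.01.$$

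**Step 2: the noise can imitate the signal.** Fix the secrets. We claim that for any set of at most $k$ points there is a coefficient vector $b$ such that

$$\sum_sb_s\nabla\varphi_s=\nabla q\text{ at these points},\qquad\|b\|^2\le\kappa:=\frac{\mathrm{poly}(L)}{T^2r_0^{2k}}.\tag{B.4}$$

The product rule gives $\|\nabla q\|\le\mathrm{poly}(L)/(Tr_0)$ and $\|\nabla^2q\|\le\mathrm{poly}(L)/(Tr_0^2)$.

For $k=1$, take $b=\nabla q(x)$. For $k=\infty$, the function $q$ is itself a combination of the features, with coefficients $-\theta_j/T$.

For $k=2$, let the points be $x$ and $x'$. Every $1/r_h$ is an integer, so $q$ and $e$ are $2\pi$-periodic in each coordinate. We may thus assume $\|x-x'\|_\infty\le\pi$. Then $\delta=e(x')-e(x)$ satisfies $\|\delta\|\ge\frac2\pi\|x-x'\|$.

The Jacobian $J$ of $e$ satisfies $J^\top J=I$. Put $v=J\nabla q$ and $u=v(x')-v(x)$. The field $v$ has norm and Lipschitz constant at most $\Lambda=\mathrm{poly}(L)/(Tr_0^2)$. Define

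$$H=\frac{u\delta^\top+\delta u^\top}{\|\delta\|^2}-\frac{\langle u,\delta\rangle\,\delta\delta^\top}{\|\delta\|^4},$$

with $H=0$ if $\delta=0$. This matrix is symmetric, $H\delta=u$, and $\|H\|_F\le5\Lambda$. The quadratic

$$P(y)=\langle v(x)-He(x),y\rangle+\tfrac12y^\top Hy$$

has gradient $v(x)$ at $e(x)$ and gradient $v(x')$ at $e(x')$. Hence $\nabla(P\circ e)=J^\top v=\nabla q$ at both points. Its coefficients have norm at most $\mathrm{poly}(L)\Lambda$, which proves (B.4).

**Step 3: information per query.** Keep the secrets fixed, and condition on the algorithm's randomness and the past answers. The samples remain independent, each being a Gaussian vector conditioned on its own linear observations. So the next answer has the same conditional law as in a nonadaptive experiment that evaluates one sample at the same points, of which there are at most $k$.

By (B.4), passing from $P_0$ to $P_1$ in that experiment amounts to shifting the Gaussian vector by $b$. The joint Kullback–Leibler divergence is therefore at most $\kappa/2$. For Gaussians with equal covariance, the conditional divergences do not depend on the observed values. By the chain rule, the next answer has conditional divergence at most $\kappa/2$.

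Before $t_{j-1}$, this divergence is zero, because the factor $\chi(z_{j-1})$ makes $\nabla q$ vanish at all points queried so far. The event $\mathcal E_j$ is determined by those answers and at most $N$ further ones. Take $N=\lfloor10^{-4}/\kappa\rfloor$. Pinsker's inequality and averaging over the secrets give

$$P_1(\mathcal E_j)\le P_0(\mathcal E_j)+\sqrt{N\kappa/4}\le0.02.$$

**Step 4: counting.** Suppose $Q+1\le TN/2$. If the output has $z_{\rm root}>3/4$, then $t_1\le\dots\le t_{2T-1}\le Q+1$. In that case $\mathcal E_j$ occurs for at least $T/2$ leaves. By Markov's inequality this has probability at most $0.04$. Restoring the clipping adds at most $0.01$. Since $TN/2\ge T^3r_0^{2k}/\mathrm{poly}(L)$, the lemma follows. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma B.1

The escape argument is the coupling of Jin et al. (2017), which Fang et al. (2019) adapted to SGD.

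Let $H=\nabla^2F(x)$, $A=I-H$ and $n=1/\gamma$. Put $\delta=c\gamma$ and $R=\delta^{1/(p-1)}$. The function $\Psi(u)=\frac12(F(x+u)+F(x-u))$ satisfies $\nabla\Psi(0)=0$, and $\|\nabla^2\Psi(u)-H\|\le\delta$ for $\|u\|\le R$.

One trial draws $u_0$ uniformly from the sphere of radius $\delta R$ and iterates $u_{t+1}=u_t-\hat g_t$. Here $\hat g_t$ averages $b=\widetilde O(n/R^2)$ terms of the form

$$\tfrac12\big(\nabla f(x+u_t;\xi)-\nabla f(x-u_t;\xi')\big),$$

with all samples distinct. The trial returns $u_t/\|u_t\|$ as soon as $\|u_t\|>R$, and gives up after $n$ steps. The search runs $O(\log(1/\pi_0))$ trials and returns $\perp$ if all give up. Its cost is $\widetilde O(n^2/R^2)=\widetilde O(\gamma^{-2}\eta^{-2})$.

*A returned direction is correct.* Up to and including the exit time,

$$u_t=A^tu_0-\sum_{s<t}A^{t-1-s}(\beta_s+\zeta_s),$$

where $\beta_s=\nabla\Psi(u_s)-Hu_s$ has norm at most $\delta R$, and $\zeta_s$ is the sampling error.

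Let $\Pi$ project onto the eigenvalues of $H$ that are at least $-\gamma$, and let $W=(\Pi(H+2\gamma I))^{1/2}$. Then $H\preceq W^2-\gamma I$. For $t\le n$,

$$\|WA^t\|^2\le\max_{-\gamma\le\lambda\le1}(\lambda+2\gamma)(1-\lambda)^{2t}\le\frac C{t+1}.$$

Set the errors to zero after the exit, and apply (B.1) with a union bound over $t$ and the trials. For small $c$ and a suitable logarithmic factor in $b$, with probability at least $1-\pi_0/2$,

$$\|Wu_t\|\le C\delta R\sqrt n+\widetilde O(b^{-1/2})\le R\sqrt\gamma/2.$$

At the exit, $u_t^\top Hu_t\le\gamma R^2/4-\gamma\|u_t\|^2\le-\gamma\|u_t\|^2/2$.

*Negative curvature is detected.* Suppose $\lambda_{\min}(H)=-\lambda\le-\epsilon_H$, with unit eigenvector $w$. In the analysis only, run a second trial with the same samples, started from the reflection of $u_0$ in $w^\perp$. Let $\Delta_t$ be the difference of the two runs. Then $\Delta_0$ is parallel to $w$, and $\|\Delta_0\|\ge\delta R/(5\sqrt d)$ with probability at least $0.9$.

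Sample gradients are 1-Lipschitz and $n/R^2\ge c\delta^{-2}$. So by (B.1), with probability at least $0.9$, we have $\|\Delta_{t+1}-A\Delta_t\|\le2\delta\|\Delta_t\|$ for as long as both runs stay in the ball. Since $\|A\|=1+\lambda$, induction gives

$$\|(1+\lambda)^{-t}\Delta_t-\Delta_0\|\le\big((1+2\delta)^t-1\big)\|\Delta_0\|\le\|\Delta_0\|/2.$$

If neither run exits, then $\|\Delta_n\|\ge(1+\epsilon_H)^n\delta R/(10\sqrt d)$. This exceeds $2R$ when the constant in the definition of $\gamma$ is large, a contradiction. The two runs have the same law, so each exits with probability at least $0.4$. Hence all trials give up with probability at most $\pi_0/2$. ∎

### C.2 Proof of Lemma B.2

We use two inequalities from Tropp (2012) for averages of $n$ independent copies of a $d\times d$ random matrix $X$ with $\|X\|\le R$.

- *Chernoff.* If $X\succeq0$, $\mathbb EX=I$ and $n\ge CR\log(2d/\pi_0)$, then the average is at least $I/2$ with probability at least $1-\pi_0/2$.
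- *Bernstein.* If $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le\sigma^2$ and $n\ge C(\sigma^2/\delta^2+R/\delta)\log(2d/\pi_0)$, then the average is within $\delta$ of $\mathbb EX$ with probability at least $1-\pi_0/2$.

Assume $B=1$ and let $\Sigma=\mathbb Eaa^\top$. Apply the first inequality to $aa^\top+I/d$, conjugated by $(\Sigma+I/d)^{-1/2}$, for which $R=d+1$. From $O(d\log(2d/\pi_0))$ copies we obtain an empirical second moment $\hat\Sigma$ with

$$\Sigma\preceq\Lambda:=2(\hat\Sigma+I/d),\qquad\operatorname{tr}\Lambda\le4.$$

Work in an eigenbasis of $\Lambda$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, so that $i\lambda_i\le4$.

For a fresh copy, define $X_{ij}=d\,a_iv_j\mathbb 1\{j\le i\}$. Then $\|X\|\le d$, and $\mathbb EX$ is the lower triangle of $A$. For a unit vector $u$, concentration on the sphere gives

$$\mathbb E\|Xu\|^2\le d^2\,\mathbb E\max_i\Big(\sum_{j\le i}v_ju_j\Big)^2\le Cd\log(2d).$$

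Outside an event of probability $d^{-2}$, we have $\max_jv_j^2\le C\log(2d)/d$. Therefore

$$\mathbb E\|X^\top u\|^2\le1+Cd\log(2d)\sum_j\mathbb E\Big(\sum_{i\ge j}a_iu_i\Big)^2\le1+Cd\log(2d)\sum_ii\lambda_iu_i^2=O(d\log(2d)).$$

The second inequality estimates $\mathbb EX$ to error $\delta/3$ from the stated number of copies. By symmetry, $A=\mathbb EX+\mathbb EX^\top-\operatorname{diag}(\mathbb EX)$. The same formula applied to the estimate has error at most $\delta$. ∎

### C.3 Proof of Lemma B.3

The range of $\Phi_\nu$ follows by induction from $E_h=2E_{h-1}+2^{h+1}$.

The variable $z_\mu$ enters $\Phi_\mu$ affinely. Its only other occurrences are in formula (4.1) for its parent $\nu$. The function $\Phi_\nu$ enters $\Phi$ with the weight $w_\nu\in[0,1]$, which does not involve $z_\mu$. Hence $|\partial_\mu^2\Phi|\le CE_{h(\mu)+1}\le CL2^{h(\mu)}$.

By the range bound, the bracket in (4.1) is at most $\Phi_{\nu0}$. Also, $\Phi_{\nu0}$ is nonincreasing in $z_{\nu0}$. Therefore

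$$\partial_{\nu0}\Phi_\nu\le-2^h\tau'(z_{\nu0}).\tag{C.1}$$

We now prove by induction that whenever $z_\nu\le3/4$, the two assertions hold for $\Phi_\nu$ with some $\mu$ in the subtree of $\nu$. At a leaf, take $\mu=\nu$. At height $h\ge1$, each of $\nu$, $\nu0$ and $\nu1$ is the only node of the subtree that reads its block. There are four cases.

1. If $z_{\nu0}\in[0.72,0.75]$, take $\mu=\nu0$ and use (C.1).
2. If $z_{\nu0}<0.72$, then locally $\Phi_\nu=\Phi_{\nu0}-2^h\tau(z_{\nu0})$. Take the node given by induction for $\nu0$.
3. If $z_{\nu0}>0.75$ and $z_{\nu1}\le0.75$, then locally $\Phi_\nu=\Phi_{\nu1}-E_{h-1}-2^h\chi(z_{\nu1})z_\nu-2^h\tau(z_{\nu0})$. Take the node given by induction for $\nu1$.
4. If $z_{\nu0}>0.75$ and $z_{\nu1}>0.75$, then $\partial_\nu\Phi_\nu=-2^h$. Take $\mu=\nu$.

In cases 2 and 3, the additional terms are nonincreasing in every variable and involve only $z_\nu$, $z_{\nu0}$ and $z_{\nu1}$. They therefore preserve both assertions. ∎
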